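# Stationary processes with at least one memory word and universal finitary coding onto independent processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of words $\mathcal V$ is mnemonic for a stationary process if each of its words, whenever it occurs, determines the conditional distribution of the next letter. Morvai and Weiss used such a set for prediction with universal rates. We ask whether it can also be used to extract the unpredictable part of the process. For every $\mathcal V$ over a countable alphabet and every distribution $q$ of finite entropy we construct one finitary code. It sends to the iid process with marginal $q$ every stationary ergodic process for which $\mathcal V$ is mnemonic and $\sum_{w\in\mathcal V}p(w)H(p(\cdot|w))\ge H(q)$. Nothing is assumed about the process away from $\mathcal V$. In particular, Sinai's factor theorem, which fails in general for finitary maps, holds for finitarily Markovian processes. The threshold cannot be improved in general, even by codes designed for a single process.

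## 1. Introduction

This paper concerns the problem of turning a stationary ergodic process of unknown law into an exactly independent process of prescribed law. The transformation should commute with the shift, and it should be finitary, meaning that each output letter is computed from finitely many input letters.

Our only information about the source is of the kind introduced by Morvai and Weiss (2024). A memory word is a word $w$ whose occurrence fixes the conditional distribution $p(\cdot|w)$ of the next letter, whatever came before. We are given a mnemonic set $\mathcal V$, a set whose words are memory words or have probability zero. This assumption can be tested, cf. Morvai and Weiss (2013). Morvai and Weiss (2024) showed that it suffices for estimating the next letter's distribution with universal rates, at stopping times whose density is the probability of seeing a word of $\mathcal V$. We ask how much independent randomness the same information yields.

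Sinai (1964) proved that an ergodic process factors onto every iid process of no greater entropy. His map depends on the law of the source and need not be finitary. In fact Gabor (2019) found processes of positive entropy with no nontrivial finitary iid factor. Finitary codes are known for iid sources and for classes of Markov chains, cf. Keane and Smorodinsky (1977, 1979), Akcoglu et al. (1979) and Rudolph (1982). The closest result to ours is that of Harvey et al. (2007). Given $q$ and $\epsilon>0$, they construct one code, with exponential tails, for all iid sources of full support on a finite alphabet with entropy at least $H(q)+\epsilon$. They also indicate an extension to positive Markov matrices.

These constructions rely on renewals, which cut the source into independent pieces. A memory word provides no renewal. It controls one letter, and the later course of the process, including the positions of later memory words, may depend on that letter in any way.

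Our main result, Theorem 3.5, says that this is nevertheless enough. There is a code, depending only on $\mathcal V$ and $q$, which works whenever
$$h_{\mathcal V}=\sum_{w\in\mathcal V}p(w)H(p(\cdot|w))\ \ge\ H(q).$$
Equality is allowed, the alphabet and $\mathcal V$ may be infinite, and there is no mixing condition. Thus a single memory word with a nondeterministic successor forces a nontrivial finitary iid factor. For finitarily Markovian processes, where the past almost surely ends in a memory word, we obtain Sinai's theorem with finitary maps. To our knowledge these two consequences are new even when the law is known. We then show that $h_{\mathcal V}$ is the right threshold. We also show that the mnemonic set has to be given in advance, even for Markov chains. This differs from estimation, where an unknown Markov order can be learned.

Several ingredients are borrowed. Passing through fair bits is the plan of Harvey et al. (2007). Extracting bits from rearrangements goes back to von Neumann (1951) and Elias (1972), and the merging of cells used below appears in Blume-Kohout et al. (2009). For one-sided extraction from Markov sources, without stationarity of the code, cf. Blum (1986), Zhou and Bruck (2010) and Seroussi and Weinberger (2014). Our matching is a variant of that of Meshalkin (1959), nested markers come from Keane and Smorodinsky, and the last step is arithmetic coding in its last-in first-out form, cf. Duda (2009). The new point is to arrange these steps so that the role of each letter is fixed before the letter is seen, and yet no entropy is lost.

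Section 2 contains definitions and examples. The code is defined in Section 3.1 and analysed in Sections 3.2–3.4. Section 4 gives applications and Section 5 the negative results. Section 6 is a summary, and two auxiliary lemmas are proved in the Appendix.

## 2. Preliminaries

### 2.1. Basic Definitions

Let $\mathcal X$ be a finite or countably infinite alphabet, identified with a set of nonnegative integers. Let $X=\{X_n\}_{n=-\infty}^\infty$ be a stationary process on $\mathcal X$ with law $P$, and let $T$ be the left shift. Write $X_m^n=(X_m,\dots,X_n)$ and $\mathcal F_n=\sigma(X_{-\infty}^n)$. The probability of a word $w$ is denoted by $p(w)$ or $P(w)$, and $p(y|w)=p(wy)/p(w)$. Logarithms are to base 2, $H$ is Shannon entropy, and $h(P)$ is the entropy of the process.

**Definition 2.1.** A word $w$, possibly empty, is a *memory word* if $p(w)>0$ and, for every letter $y$,
$$P(X_1=y\,|\,\mathcal F_0)=p(y|w)\quad\text{almost surely on }\{X_{-|w|+1}^0=w\}.$$
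A set of words $\mathcal V$ is *mnemonic* for $P$ if all its words of positive probability are memory words. The class of stationary ergodic laws for which $\mathcal V$ is mnemonic is denoted by $\mathcal C(\mathcal V)$.

By martingale convergence this agrees with the definition of Morvai and Weiss (2024). Deleting from $\mathcal V$ the words that have a proper suffix in $\mathcal V$ does not change $\mathcal C(\mathcal V)$. We always assume that this has been done, so that at most one word of $\mathcal V$ ends at any given time.

**Definition 2.2.** If $\mathcal V$ is mnemonic for $P$, the *mnemonic entropy* is
$$h_{\mathcal V}(P)=\sum_{w\in\mathcal V:\,p(w)>0}p(w)H(p(\cdot|w))\in[0,\infty].$$

**Definition 2.3.** A *finitary code* is a continuous map $\Phi:\Omega\to\mathcal Y^{\mathbb Z}$ commuting with the shift, where $\mathcal Y$ is countable and $\Omega\subseteq\mathcal X^{\mathbb Z}$ is a shift-invariant Borel set. It *sends $P$ to $q$* if $P(\Omega)=1$ and the variables $\Phi_t(X)$, $t\in\mathbb Z$, are iid with distribution $q$. If such a code exists, $q^{\mathbb Z}$ is a *finitary factor* of $P$.

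Continuity means that for each $x\in\Omega$ some finite segment $x_{-R}^R$ determines $\Phi_0$ within $\Omega$.

### 2.2. Examples

**Example 2.4.** The class $\mathcal C(\mathcal X^k)$ consists of the stationary ergodic Markov chains of order at most $k$, and $h_{\mathcal X^k}(P)=H(X_1|X_{-k+1}^0)$.

**Example 2.5.** Let $G_j$, $j\in\mathbb Z$, be iid with $P(G_j>n)=\theta^n$ for $n\ge0$, where $0<\theta<1$. Let $R_j=\psi(G_j,G_{j-1},\dots)$, where $\psi$ is any measurable function with positive integer values and finite mean. Concatenate the words $1^{G_j}0^{R_j}$ and take the stationary version. This process belongs to $\mathcal C(\{1\})$ and has mnemonic entropy $p(1)H(\theta,1-\theta)$. Our code will use neither $\theta$ nor $\psi$.

The example also shows the difficulty. Take $\theta=1/2$ and let $\psi$ be a large constant. The letters following the successive ones after time 0 are fair coin tosses. But the letter following the last one before time 0 is a zero with probability close to one. Fair bits therefore become biased if the positions they serve are chosen after they are seen.

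## 3. A Finitary Code Built from a Mnemonic Set $\mathcal V$

### 3.1. Definition of the Code

Fix $\mathcal V$ and a strictly positive distribution $q$ on a finite or infinite initial segment $\mathcal Y$ of the nonnegative integers. Assume that
$$0<\alpha:=H(q)<\infty .$$
Steps 1–3 produce fair signs from the letters that follow words of $\mathcal V$. Step 4 opens slots at rate at most $\alpha$, Step 5 fills them with later signs, and Step 6 reads off the output. The domain $\Omega$ is the set of $x\in\mathcal X^{\mathbb Z}$ satisfying all the requirements stated along the way.

**Step 1. Groups.** We require that the sequences $(x_t,x_{t-1},\dots)$, $t\in\mathbb Z$, be distinct. Write $s\prec t$ if the sequence at $s$ is lexicographically smaller than the sequence at $t$.

The following rule divides a nonempty set $A\subseteq\mathbb Z$ into groups of two or three consecutive elements. We require that $A=\{\dots<a_{-1}<a_0<a_1<\dots\}$ be unbounded in both directions. Call an index $i$ a *cut* if
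$$a_{i-4}\prec a_{i-5}\quad\text{and}\quad a_{i-4}\prec a_{i-3}.$$
We require that the cuts be unbounded in both directions. Two cuts are never adjacent. For consecutive cuts $c<c'$, divide $a_c,\dots,a_{c'-1}$ from the left into pairs, except that the last group is a triple when $c'-c$ is odd.

**Step 2. Bundles.** A *shape* of level $k\ge0$ is a sequence $\kappa=(m_1,\dots,m_k)\in\{2,3\}^k$. Put $N(\kappa)=m_1\cdots m_k$. For $w\in\mathcal V$ let
$$A_{w,\emptyset}=\{t:\ x_{t-|w|+1}^t=w\}.$$
Inductively, apply Step 1 to $A_{w,\kappa}$ and let $A_{w,\kappa m}$ be the set of first elements of the groups of size $m$. It is empty if $A_{w,\kappa}$ is empty.

At each $t\in A_{w,\kappa}$ there *starts* a $w$-*bundle* of shape $\kappa$, which is a list of $N(\kappa)$ times. For the empty shape the list is $(t)$. For the shape $\kappa m$ it is the concatenation of the $m$ bundles of shape $\kappa$ that start at the members of the group of $t$.

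The list need not be increasing, but its first entry is its smallest. The $w$-bundles of any one level partition $A_{w,\emptyset}$. Two bundles are either disjoint or one is a sub-bundle of the other. The *content* of a bundle $(t_1,\dots,t_N)$ is the word $(x_{t_1+1},\dots,x_{t_N+1})$.

**Step 3. Signs.** A *type class* is the finite set of all rearrangements of a word. For each shape $\kappa$ we partition every type class of $\mathcal X^{N(\kappa)}$ into *cells*, whose sizes are distinct powers of two.

For the empty shape the cells are singletons. For the shape $\kappa m$, start with the products $D_1\times\dots\times D_m$ of cells of shape $\kappa$. As long as a type class contains two sets of equal size, choose two such sets by a fixed rule, mark one $+1$ and the other $-1$, and replace them by their union. The final sets are the cells of shape $\kappa m$.

Let $E_0\subset\dots\subset E_\ell$ be the successive sets containing a word $z$, so that $E_0$ is a product and $E_\ell$ is a cell. Let $\sigma_i(z)$ be the mark of $E_{\ell-i}$ for $1\le i\le\ell$, and put $\sigma_i(z)=0$ for $i>\ell$. These *signs* have three properties.

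* **(a)** The cell and the signs of $z$ depend only on the cells of its $m$ parts.
* **(b)** The number of nonzero signs is $\log|E_\ell|-\sum_{j=1}^m\log|D_j|$.
* **(c)** For each $i$ there is an involution of $\mathcal X^{N(\kappa m)}$ which preserves every cell, preserves $\sigma_1,\dots,\sigma_{i-1}$, and changes $\sigma_i$ to $-\sigma_i$.

For (c), regard each cell as the root of its binary tree of mergers. Exchange by a bijection the two halves of each internal node at depth $i-1$, and fix all other words.

A *label* is a triple $\lambda=(w,\kappa,i)$ with $w\in\mathcal V$, $\kappa\ne\emptyset$ and $i\ge1$. Let $\xi(t,\lambda)$ be the $i$th sign of the content of the $w$-bundle of shape $\kappa$ starting at $t$. Put $\xi(t,\lambda)=0$ if there is no such bundle. Note that a sign is dated by the start of its bundle, when none of the content has yet been seen.

**Step 4. Slots.** For $r\ge0$ put $c_r=\alpha/r!$ and $\alpha_r=\alpha-c_r$. Let $Y_1,Y_2,\dots$ be iid with distribution $q$, and let $S_j=-\sum_{t=1}^j\log q(Y_t)$. By the strong law of large numbers, for $r\ge1$ we can fix integers $K_r\ge1$, depending only on $q$, such that
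$$\Pr\Big(\max_{0\le j\le L}|S_j-j\alpha|>\frac{c_rL}4\ \text{ for some }L\ge K_r\Big)\le\frac1r,\qquad \sum_{L\ge K_r}4L\,2^{-c_rL/2}\le\frac1r. \tag{3.1}$$

Put $N_r=rK_r$. Let $M_r'$ be the set of $t$ such that $t-N_r$ is the $\prec$-smallest element of $[t-2N_r,t]$. We require that it be unbounded in both directions. Let $M_0=\mathbb Z$. An *$r$-block* is an interval $(a,b]$ between consecutive elements of $M_r$. Inductively, $M_r$ is the set of right endpoints of the $(r-1)$-blocks that meet $M_r'$. Thus $M_r\subseteq M_{r-1}$, and we require that $\bigcap_rM_r=\emptyset$.

For $r\ge1$, at the right endpoint of each $r$-block $I$ open
$$\lfloor\alpha_r|I|\rfloor-\sum_J\lfloor\alpha_{r-1}|J|\rfloor\ \ge0$$
*slots* of level $r$, where $J$ runs over the $(r-1)$-blocks in $I$. Since $\alpha_0=0$, the block $I$ contains exactly $\lfloor\alpha_r|I|\rfloor$ slots of levels at most $r$. Let $n_t<\infty$ be the total number of slots at time $t$. Denote them by $(t,1),\dots,(t,n_t)$.

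**Step 5. Filling the slots.** Fix a sequence $(\lambda_d,j_d)$, $d\ge1$, in which every pair consisting of a label and a positive integer occupies arbitrarily long runs. In round $d=1,2,\dots$ do the following for all $t$ simultaneously. If the slot $(t,j_d)$ exists and is empty, and the sign $\xi(t+d,\lambda_d)$ is nonzero and unused, put this sign into this slot.

We require that every slot be filled in some round. Reading $-1$ as the digit 0 and $+1$ as the digit 1, the slots at time $t$ form an integer $B_t\in\{0,\dots,2^{n_t}-1\}$.

**Step 6. The output.** Put $F(y)=\sum_{y'<y}q(y')$ and $I_y=[F(y),F(y)+q(y))$. These intervals partition $[0,1)$. Given a time $b$ and a number $u_b\in[0,1)$, define for $t=b,b-1,\dots$ the number $v_t$, the letter $y_t$ and the number $u_{t-1}$ by
$$v_t=\frac{B_t+u_t}{2^{n_t}},\qquad v_t\in I_{y_t},\qquad u_{t-1}=\frac{v_t-F(y_t)}{q(y_t)}. \tag{3.2}$$
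Set $\Phi_t(x)=y$ if, for some $b\ge t$, all starting values $u_b\in[0,1)$ give $y_t=y$. The same then holds for every larger $b$, so the definition is unambiguous. The last requirement is that $\Phi_t(x)$ be defined for all $t$.

For the rest of Section 3 assume that $P\in\mathcal C(\mathcal V)$ and $h_{\mathcal V}(P)\ge\alpha$.

**Lemma 3.1.** *The map $\Phi$ is a finitary code, and the requirements of Steps 1–4 hold almost surely. The number $n_s$ is determined by $x_{-\infty}^s$. For $s\in A_{w,\emptyset}$ and each $k$, so are the start and the shape of the level $k$ bundle containing $s$, and the position of $s$ in that bundle.*

**Proof.** In Step 1 the index $i$ begins a group exactly when its distance from the last cut $c\le i$ is even and $i+1$ is not a cut. That group is a triple exactly when $i+3$ is a cut. The cuts up to $i+3$ involve only the elements $a_j$ with $j\le i$. Hence the first element and the size of the group of $a_i$, and the rank of $a_i$ in it, are determined by $x_{-\infty}^{a_i}$ and $A\cap(-\infty,a_i]$. The assertion on bundles follows by induction on the level. Similarly $M_r\cap(-\infty,s]$ is determined by $x_{-\infty}^s$, and therefore so is $n_s$.

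The set $\Omega$ is shift invariant and Borel, and all steps commute with the shift. On $\Omega$ each comparison $s\prec t$ is decided by finitely many coordinates. By induction the same is true of membership in $A_{w,\kappa}$ and in $M_r$, and of each $\xi(t,\lambda)$. It is true of $n_t$ because the sets $M_r$ decrease to the empty set. The state of a slot after $d$ rounds involves finitely many of these quantities, and $\Phi_t(x)$ involves finitely many pairs $(n_s,B_s)$. Thus $\Phi$ is continuous.

Since $h_{\mathcal V}(P)>0$, the process is not periodic. Lemma 7.1 in the Appendix now gives all the requirements of Steps 1–4 except the last. The gaps of $M_r'$ exceed $N_r$, so
$$P(0\in M_r)\le P(0\in M_r')\le 1/N_r, \tag{3.3}$$
and $\bigcap_rM_r$ is almost surely empty. ∎

### 3.2. Results on the Signs

Say that $(s,\mu)$ is *earlier* than $(t,\lambda)$ in each of the following cases:

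* $s<t$;
* $s=t$ and the shape in $\mu$ has higher level than the shape in $\lambda$;
* the times and levels agree and $\mu$ has the smaller sign index.

At most one bundle of each level starts at a given time, so this orders the nonzero signs totally. Let $\mathcal G(t,\lambda)$ be generated by $\mathcal F_t$, by $|\xi(t,\lambda)|$, and by all the earlier variables $\xi(s,\mu)$.

**Proposition 3.2.** *For all $t$ and $\lambda$,*
$$E\big(\xi(t,\lambda)\,\big|\,\mathcal G(t,\lambda)\big)=0. \tag{3.4}$$
*Moreover,*
$$\sum_\lambda P(\xi(0,\lambda)\ne0)\ge h_{\mathcal V}(P). \tag{3.5}$$

**Proof.** Fix $(t,\lambda)$ and finitely many earlier pairs, and condition on $\mathcal F_t$. By Lemma 3.1 this determines which of the corresponding bundles exist, which are sub-bundles of which, and in what positions. We may assume that the bundle $\beta$ corresponding to $(t,\lambda)$ exists.

The maximal bundles in this finite collection are disjoint. Their entries smaller than $t$ are known, together with the letters that follow them. List the remaining entries, according to their positions, as $\tau_1,\dots,\tau_n\ge t$. By Lemma 3.1 these are distinct finite stopping times, and a known word $w_j\in\mathcal V$ ends at $\tau_j$. For letters $z_1,\dots,z_n$ and $s\ge t$ put
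$$\Pi_s=\prod_{j:\,\tau_j<s}I_{\{X_{\tau_j+1}=z_j\}}\prod_{j:\,\tau_j\ge s}p(z_j|w_j).$$
From $s$ to $s+1$ at most one factor changes, and which one is known at time $s$. By Definition 2.1, $\Pi_s$ is a bounded martingale. Letting $s\to\infty$ we get
$$P(X_{\tau_j+1}=z_j,\ 1\le j\le n\,|\,\mathcal F_t)=\prod_{j=1}^np(z_j|w_j). \tag{3.6}$$
This is a form of predictable sampling, cf. Kallenberg (1988).

Given $\mathcal F_t$, the signs under consideration are fixed functions of the vector $(X_{\tau_j+1})_{j\le n}$. All entries of $\beta$ are among the $\tau_j$. Apply the involution of property (c) to the coordinates forming the content of $\beta$, and leave the other coordinates unchanged. The involution preserves type classes, so by (3.6) it preserves the conditional law of the vector. It reverses $\xi(t,\lambda)$.

It changes none of the chosen earlier signs. Indeed, a proper sub-bundle of $\beta$ has lower level and starts at or after $t$, so its signs are not earlier. An earlier sign therefore comes from a bundle disjoint from $\beta$, from $\beta$ itself with a smaller index, or from a bundle properly containing $\beta$. The first case is clear and the second follows from (c). In the third case, by repeated use of (a), the sign depends on the content of $\beta$ only through its cell, which is preserved.

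Thus $\xi(t,\lambda)$ has conditional mean zero given $\mathcal F_t$, its absolute value and any finite set of earlier signs. This proves (3.4).

For (3.5) fix $w\in\mathcal V$ with $p(w)>0$ and put $\pi_\kappa=P(0\in A_{w,\kappa})$. Comparing densities gives $\pi_\kappa=2\pi_{\kappa2}+3\pi_{\kappa3}$, and hence
$$\sum_{\kappa\in\{2,3\}^k}\pi_\kappa N(\kappa)=p(w).$$
Let $e_\kappa\le\log N(\kappa)!$ be the expected logarithm of the size of the cell of shape $\kappa$ containing a word of iid letters with distribution $p(\cdot|w)$. By (3.6) and (b), given that a $w$-bundle of shape $\kappa m$ starts at 0, it has on average $e_{\kappa m}-me_\kappa$ nonzero signs. Since $e_\emptyset=0$, the contribution to (3.5) of the labels with word $w$ and level at most $k$ telescopes to
$$\sum_{\kappa\in\{2,3\}^k}\pi_\kappa e_\kappa\ \ge\ p(w)\min_{\kappa\in\{2,3\}^k}\frac{e_\kappa}{N(\kappa)}.$$
By Lemma 7.2 the lower limit of the right side, as $k\to\infty$, is at least $p(w)H(p(\cdot|w))$. Summing over $w$ proves (3.5). ∎

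### 3.3. Results on the Slots

The next proposition shows that the slots, although their mean rate is at most $\alpha$, occasionally arrive with a large surplus.

**Proposition 3.3.** *We have $En_0\le\alpha$. For each $r\ge1$, with probability at least $1-3/r$ there are integers $L\ge K_r$ and $1\le b\le L$ such that*
$$\sum_{t=j+1}^bn_t\ \ge\ \alpha(b-j)+c_rL-1\qquad\text{for all }0\le j<b. \tag{3.7}$$

**Proof.** The slots of levels at most $r$ have density at most $\alpha_r$. The ergodic theorem and monotone convergence give $En_0\le\alpha$.

Let $(a,b]$ be an $r$-block of length $L$, and let $a\le j<b$. Each slot in $(a,j]$ was opened by a block of level at most $r-1$ contained in $(a,j]$. Partition $(a,j]$ into the maximal such blocks, taking the highest level when blocks coincide. This shows that $(a,j]$ contains at most $\alpha_{r-1}(j-a)$ slots. Consequently
$$\sum_{t=j+1}^bn_t\ge\alpha_rL-1-\alpha_{r-1}(j-a)=\alpha(b-j)+c_{r-1}(j-a)-c_rL-1. \tag{3.8}$$

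Call $t\in(a,b]$ *bad* if $L<K_r$ or $t-1-a<2L/r$. The block contains at most $2L/r+K_r$ bad times. By (3.3) and the ergodic theorem, time 1 is bad with probability at most $2/r+K_r/N_r=3/r$.

Suppose that time 1 is not bad, and let $(a,b]$ be its $r$-block. Then $L\ge K_r$ and $1\le b\le L$. For $j\ge0$ we have $c_{r-1}(j-a)\ge2c_{r-1}L/r=2c_rL$, so (3.8) gives (3.7). ∎

**Proposition 3.4.** *Almost surely every slot is filled. Given $\mathcal F_t$ and $(B_s)_{s<t}$, the integer $B_t$ is uniformly distributed on $\{0,\dots,2^{n_t}-1\}$.*

**Proof.** Suppose that, for some $j$, the event $C$ that the slot $(0,j)$ exists and is never filled has positive probability. Let $C_\lambda$ be the event that $\xi(0,\lambda)$ is nonzero and is never used. By Step 5,
$$C\cap T^{-d}C_\lambda=\emptyset\quad\text{whenever }(\lambda_d,j_d)=(\lambda,j).$$
Average the probabilities of these intersections over longer and longer runs of such $d$. The mean ergodic theorem gives $P(C)P(C_\lambda)=0$. So almost surely all nonzero signs are used.

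In each round, by stationarity, the expected number of slots filled at time 0 equals the expected number of signs used at time 0. By (3.5) and Proposition 3.3, the expected number of filled slots at time 0 is therefore at least $h_{\mathcal V}(P)\ge\alpha\ge En_0$. As $En_0$ is finite, this contradicts $P(C)>0$.

Next, the slot into which $\xi(u,\lambda)$ is put, if there is one, is determined by
$$|\xi(u,\lambda)|,\qquad (n_s)_{s<u},\qquad (|\xi(s,\mu)|)_{s<u,\ \mu}. \tag{3.9}$$
This follows by induction on the round. The transfer in round $d$ depends on four things: whether the sign is nonzero, whether the slot at time $u-d$ exists, whether the sign was used in a round $d'<d$, and whether the slot was filled in a round $d'<d$. In the last case the slot was filled from time $u-d+d'<u$.

Let $\zeta(s,j)$ be the sign in the slot $(s,j)$, with $\zeta(s,j)=0$ if $j>n_s$. Let $\Gamma$ be a finite set of pairs $(s,j)$ with $s\le t$, at least one of which has $s=t$. If all these slots exist, they contain signs from distinct pairs $(u,\lambda)$, and the latest of these pairs has $u>t$. Hence
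$$\prod_{(s,j)\in\Gamma}\zeta(s,j)=\sum_{u>t}\sum_\lambda W(u,\lambda)\,\xi(u,\lambda).$$
Here $W(u,\lambda)$ is zero unless $\xi(u,\lambda)$ goes to a slot of $\Gamma$ and all the other slots of $\Gamma$ receive earlier signs. In that case it is the product of those earlier signs.

By (3.9), $W(u,\lambda)$ is $\mathcal G(u,\lambda)$-measurable. At most one term of the sum is nonzero, and $\mathcal F_t\subseteq\mathcal G(u,\lambda)$. So (3.4) and dominated convergence give
$$E\Big(\prod_{(s,j)\in\Gamma}\zeta(s,j)\,\Big|\,\mathcal F_t\Big)=0.$$
The slots existing at times $s\le t$ are known given $\mathcal F_t$, and the law of finitely many $\pm1$ variables is determined by the means of their products. Therefore, given $\mathcal F_t$, the signs in the slots at time $t$ are iid and fair, and they are independent of the signs in the slots before $t$. ∎

### 3.4. Results on the Output

**Theorem 3.5.** *Let $\mathcal V$ be a set of words over a finite or countably infinite alphabet, and let $q$ be a distribution on a countable set with $0<H(q)<\infty$. There is a finitary code $\Phi$, depending only on $\mathcal V$ and $q$, which sends to $q$ every $P\in\mathcal C(\mathcal V)$ with*
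$$h_{\mathcal V}(P)\ge H(q).$$
*Under every such $P$ the sequence $(\Phi_t(X))_{t\ge1}$ is also independent of $X_{-\infty}^0$.*

**Proof.** Take the code of Section 3.1. Fix $C\in\mathcal F_0$ with $P(C)>0$ and let $P_C=P(\cdot|C)$. For $t\ge1$ the outcome of Step 6 is a function of the sequence $(n_s,B_s)_{s\ge1}$. We construct a copy of this sequence, with its law under $P_C$, by encoding an iid sequence. We then show that Step 6 recovers that sequence.

Let $U_0$ be uniform on $[0,1)$, and let $Y_1,Y_2,\dots$ be iid with distribution $q$ and independent of $U_0$. Suppose that $(n_s',B_s')_{1\le s<t}$ and $U_{t-1}$ have been defined. Using fresh randomness, draw $n_t'$ from the conditional law under $P_C$ of $n_t$, given that $(n_s,B_s)=(n_s',B_s')$ for $1\le s<t$. Then put
$$V_t=F(Y_t)+q(Y_t)U_{t-1},\qquad B_t'=\lfloor2^{n_t'}V_t\rfloor,\qquad U_t=2^{n_t'}V_t-B_t'.$$

We claim that $(n_s',B_s')_{1\le s\le t}$ has the required law, and that $U_t$ is uniform and independent of it. Assume this for $t-1$. Then $V_t$ is uniform on $[0,1)$ and is independent of the previous pairs and $n_t'$ jointly. Given these, $B_t'$ and $U_t$ are independent and uniform on their ranges. By Proposition 3.4 the corresponding conditional law of $B_t$ under $P_C$ is also uniform. This proves the claim.

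Put $d_j=\min(U_j,1-U_j)$ and fix $r$. Each $U_j$ is uniform. By the second part of (3.1), outside an event of probability at most $1/r$,
$$d_j>2^{1-c_rL/2}\qquad\text{for all }L\ge K_r\text{ and }0\le j<L.$$
Combine this with the first part of (3.1) and with Proposition 3.3. Outside an event of probability at most $(2+3/P(C))/r$ we find $b$ and $L$ such that, for all $0\le j<b$,
$$\rho_j:=\prod_{t=j+1}^b\frac{2^{-n_t'}}{q(Y_t)}=2^{\,S_b-S_j-\sum_{t=j+1}^bn_t'}\le2^{1-c_rL/2}<d_j. \tag{3.10}$$

Run (3.2) on the primed sequence from an arbitrary $u_b\in[0,1)$. With $\rho_b=1$ we have $|u_b-U_b|\le\rho_b$. Suppose that $1\le t\le b$ and $|u_t-U_t|\le\rho_t$. By (3.10),
$$|v_t-V_t|\le2^{-n_t'}\rho_t=q(Y_t)\rho_{t-1}<q(Y_t)d_{t-1}.$$
The last quantity is the distance from $V_t$ to the nearer endpoint of $I_{Y_t}$. Hence $y_t=Y_t$ and $|u_{t-1}-U_{t-1}|\le\rho_{t-1}$. By backward induction, $y_1=Y_1$ for every starting value.

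Letting $r\to\infty$, we see that Step 6 almost surely returns $Y_1$ at time 1. The same argument applies at every time $k\ge1$, because $(n_t)$ is stationary under $P$, the $Y_t$ are iid, and each $U_t$ is uniform. Thus under $P_C$ the outputs $\Phi_t(X)$, $t\ge1$, are almost surely defined and are iid with distribution $q$.

Taking $C$ to be the whole space and using stationarity, we get $P(\Omega)=1$, and $\Phi$ sends $P$ to $q$. Since $C\in\mathcal F_0$ was arbitrary, the independence statement follows as well. ∎

## 4. Applications: Finitary Versions of Sinai's Theorem

Applying Theorem 3.5 with $\mathcal V=\{w\}$ gives the following.

**Corollary 4.1.** *Suppose that a stationary ergodic process on a countable alphabet has a memory word $w$ for which $p(\cdot|w)$ is not a point mass. Then it has a nontrivial finitary iid factor. Every iid process of finite entropy at most $p(w)H(p(\cdot|w))$ is a finitary factor of it.*

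A process is *finitarily Markovian* if almost surely some suffix of $X_{-\infty}^0$ is a memory word, cf. Morvai and Weiss (2007). This class is much wider than the class of processes with a renewal state. For instance, it contains a copy of every ergodic system of zero entropy, cf. Kalikow et al. (1992).

**Theorem 4.2.** *Let $P$ be the law of a stationary ergodic finitarily Markovian process on a countable alphabet, with $H(X_0)<\infty$. Then $q^{\mathbb Z}$ is a finitary factor of $P$ if and only if $H(q)\le h(P)$. The code can be chosen to depend only on $q$ and on the set of memory words.*

**Proof.** Factors do not increase entropy, so the condition is necessary. For sufficiency we may assume $H(q)>0$. Let $\mathcal V$ be the set of memory words having no proper suffix that is a memory word. Almost surely exactly one word of $\mathcal V$ ends at time 0. Hence $h_{\mathcal V}(P)=H(X_1|\mathcal F_0)$, which equals $h(P)$ because $H(X_0)<\infty$. Theorem 3.5 applies. ∎

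Example 2.4 gives the Markov case.

**Corollary 4.3.** *For every $k\ge0$ and every $q$ of finite entropy, one finitary code sends to $q$ all stationary ergodic Markov chains of order at most $k$ on $\mathcal X$ with $H(X_1|X_{-k+1}^0)\ge H(q)$.*

**Remark 4.4.** In Corollary 4.3 the alphabet may be infinite, and there is no condition on the support, the period or the return times. On the other hand, unlike Harvey et al. (2007), we give no bound on the coding length.

## 5. Limitations on Finitary Coding beyond the Mnemonic Entropy

In this section $2\le|\mathcal X|<\infty$, and $\mathcal V$ may be empty. A *positive chain* is a stationary Markov chain of some finite order with all transition probabilities positive. For $f:\mathcal X^R\to[0,\infty)$ and a word $u$, let $f[u]$ be the sum of $f$ over all subwords of $u$ of length $R$, counted with multiplicity. Write $E_Qf$ for the mean of $f(X_1^R)$ under $Q$.

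The first lemma is a form of the obstruction in Lemma 2.1 of Gabor (2019). The use of Baire category in Theorem 5.3 also follows that paper. What is added here is that the words of $\mathcal V$ remain memory words, and that the resulting bound meets Theorem 3.5 exactly.

**Lemma 5.1.** *Suppose that a finitary code $\Phi$ sends $Q$ to $q$, and let $c<H(q)\le\infty$. There is a function $f$ as above, with rational values and $E_Qf>c$, such that every law $Q'$ sent by $\Phi$ to $q$ satisfies*
$$Q'(u)\le2^{-f[u]}\quad\text{for all words }u. \tag{5.1}$$

**Proof.** For $v\in\mathcal X^{2R+1}$ put $f_R(v)=-\log q(y)$ if $Q(v)>0$ and $\Phi_0=y$ throughout $\Omega\cap\{x_{-R}^R=v\}$. Otherwise put $f_R(v)=0$. By continuity of $\Phi$ and monotone convergence, $E_Qf_R\to H(q)$.

An occurrence of $u$ forces the output letter at the centre of each subword on which $f_R$ is positive. The probability of these output letters is $2^{-f_R[u]}$, so (5.1) holds for $f_R$. Take $R$ large and round the values of $f_R$ slightly down to nonnegative rationals. ∎

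**Lemma 5.2.** *Let $Q\in\mathcal C(\mathcal V)$ be a positive chain, and suppose that $E_Qf>h_{\mathcal V}(Q)$. There are positive chains $Q_n\in\mathcal C(\mathcal V)$, converging to $Q$ weakly and in entropy, which violate (5.1) for all large $n$.*

**Proof.** Let $Q$ have order $m$ and transition probabilities at least $\delta>0$. Choose $0<\eta<1$ with
$$h_{\mathcal V}(Q)-\log(1-\eta)<E_Qf. \tag{5.2}$$
Put $\iota_t(x)=-\log Q(x_{t+1}|w)$ if a word $w\in\mathcal V$ ends at time $t$ in $x$, and $\iota_t(x)=0$ otherwise. The mean of $\iota_0$ is $h_{\mathcal V}(Q)$.

Two subwords of length $n$ at different positions coincide with probability at most $(1-\delta)^n$. By the Borel–Cantelli lemma and the ergodic theorem we can therefore fix a path $x$ with the following properties. For large $n$ the subwords of length $n$ of $u_n=x_1^{n^2}$ are distinct, and
$$n^{-2}f[u_n]\to E_Qf,\qquad n^{-2}\sum_{t=1}^{n^2}\iota_t(x)\to h_{\mathcal V}(Q).$$

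For large $n\ge m$ regard $Q$ as a chain of order $n$. For each $n\le t<n^2$ such that $v=x_{t-n+1}^t$ has no suffix in $\mathcal V$, replace the transition probabilities from $v$ by
$$Q_n(y|v)=(1-\eta)I_{\{y=x_{t+1}\}}+\eta\,Q(y|v).$$
Keep all other transition probabilities, and let $Q_n$ be the resulting stationary chain. Words of $\mathcal V$ of length at most $n$ remain memory words, since no context ending in one of them was changed. Longer words are memory words because the order is $n$. So $Q_n\in\mathcal C(\mathcal V)$.

All transition probabilities of $Q_n$ lie in $[\eta\delta,1-\eta\delta]$. The changed contexts thus have total $Q_n$-probability at most $n^2(1-\eta\delta)^n$, which tends to zero. Every weak limit point of $Q_n$ therefore has the transition probabilities of $Q$, and so equals $Q$. For the same reason,
$$h(Q_n)=\sum_{v\in\mathcal X^m}Q_n(v)H(Q(\cdot|v))+o(1)\to h(Q).$$
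Finally,
$$-\log Q_n(u_n)\le-n\log(\eta\delta)-n^2\log(1-\eta)+\sum_{t=1}^{n^2}\iota_t(x).$$
By (5.2) the right side is less than $f[u_n]$ for large $n$. ∎

**Theorem 5.3.** *Let $P\in\mathcal C(\mathcal V)$ give positive probability to every word, and let $\epsilon>0$. Every weak neighbourhood of $P$ contains a law $Q\in\mathcal C(\mathcal V)$ with $h(Q)\ge h(P)-\epsilon$ such that, for every distribution $q$ on a countable set,*
$$q^{\mathbb Z}\text{ is a finitary factor of }Q\quad\Longleftrightarrow\quad H(q)\le h_{\mathcal V}(Q).$$

**Proof.** Let $\mathcal D$ be the set of positive chains in $\mathcal C(\mathcal V)$ with entropy greater than $h(P)-\epsilon$. Its weak closure $\mathcal M$ is a compact metric space. The chain of order $n$ with the same $(n+1)$-dimensional distribution as $P$ lies in $\mathcal D$, so $P\in\mathcal M$.

By upper semicontinuity of entropy, every member of $\mathcal M$ has entropy at least $h(P)-\epsilon$. The set $\mathcal V$ is mnemonic for every member, since this property is expressed by the closed conditions
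$$Q(zwy)Q(w)=Q(zw)Q(wy),\qquad w\in\mathcal V,\ y\in\mathcal X,\ z\text{ a word}.$$

We use three residual subsets of $\mathcal M$.

* The ergodic laws form a $G_\delta$ set containing $\mathcal D$.
* The function $h_{\mathcal V}$ is a sum of nonnegative continuous functions. It is thus lower semicontinuous, and its points of continuity are residual.
* For each rational valued $f$, the set $\mathcal K_f$ of laws in $\mathcal M$ satisfying (5.1) is closed, so its boundary is nowhere dense. The laws lying on none of these countably many boundaries are residual.

Choose $Q$ in all three sets and in the given neighbourhood of $P$. If $H(q)\le h_{\mathcal V}(Q)$, then $q^{\mathbb Z}$ is a finitary factor of $Q$ by Theorem 3.5, the case $H(q)=0$ being trivial.

Suppose that $q^{\mathbb Z}$ is a finitary factor of $Q$ and $H(q)>h_{\mathcal V}(Q)$. Lemma 5.1 gives an $f$ with $Q\in\mathcal K_f$ and $E_Qf>h_{\mathcal V}(Q)$. By the choice of $Q$, both statements hold throughout an open neighbourhood $O$ of $Q$ in $\mathcal M$. Apply Lemma 5.2 to a chain in $O\cap\mathcal D$. For large $n$ the resulting chains lie in $\mathcal D$ and in $O$, but not in $\mathcal K_f$. This is a contradiction. ∎

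**Remark 5.4.** If $\mathcal V$ is finite then $h_{\mathcal V}$ is continuous, so $h_{\mathcal V}(Q)$ can be made close to $h_{\mathcal V}(P)$. For example, take fair coin tossing and $\mathcal V=\{1\}$. We obtain binary processes with entropy arbitrarily close to 1 whose largest finitary iid factor has entropy arbitrarily close to $1/2$. That largest factor is produced by the universal code. Theorem 5.3 does not assert that $h_{\mathcal V}$ is the limit for every individual process, as fair coin tossing itself shows.

For a code that must serve a whole family of sources, the obstruction appears already among Markov chains.

**Theorem 5.5.** *Let $Q\in\mathcal C(\mathcal V)$ be a positive chain. Suppose that one finitary code sends to $q$ all positive chains in $\mathcal C(\mathcal V)$ that are sufficiently close to $Q$ weakly and in entropy. Then $H(q)\le h_{\mathcal V}(Q)$.*

*In particular, if $H(q)>0$ and $c<\log|\mathcal X|$, no finitary code sends to $q$ all positive chains of entropy greater than $c$.*

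**Proof.** Suppose that $H(q)>h_{\mathcal V}(Q)$. Lemma 5.1 gives an $f$ with $E_Qf>h_{\mathcal V}(Q)$ such that (5.1) holds for all the chains in question. This contradicts Lemma 5.2. For the last statement take $\mathcal V=\emptyset$ and let $Q$ be the uniform iid law. ∎

**Remark 5.6.** In Section 4.2 of Morvai and Weiss (2024) the estimators are combined with an order estimator, so that they cover Markov chains of unknown order. By Theorem 5.5, Corollary 4.3 has no such extension.

## 6. Conclusion

A mnemonic set is enough to produce exact, stationary independence by a finitary code, with no knowledge of the law and no assumption on the process away from the set. The entropy that can be guaranteed is $h_{\mathcal V}$, and this value is attained. For finitarily Markovian processes with $H(X_0)<\infty$ the memory words give the full entropy of the process. In general no more can be obtained, even when the law is known. We have not treated the tails of the coding length or targets of infinite entropy.

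## 7. Appendix

The first lemma supplies the markers. The order $\prec$ was defined in Step 1.

**Lemma 7.1.** *Let $P$ be stationary and ergodic, with $P(X_0=X_d)<1$ for every $d\ge1$. Then almost surely the sequences $(X_t,X_{t-1},\dots)$, $t\in\mathbb Z$, are distinct.*

*Let $C$ be a Borel set with $P(C)>0$, let $A=\{t:T^tX\in C\}$, and let $N\ge1$. Almost surely $A$ is unbounded in both directions, and so is the set of elements of $A$ that are $\prec$-smaller than their $N$ nearest neighbours in $A$ on each side.*

**Proof.** If the sequences at $t$ and $t+d$ coincide, then $X_i=X_{i+d}$ for all $i\le t$. By the ergodic theorem this has probability zero. The same theorem shows that $A$ is unbounded in both directions.

Let $\gamma_t\in[0,1)$ have binary expansion $1^{X_t}0\,1^{X_{t-1}}0\cdots$. Then $s\prec t$ exactly when $\gamma_s<\gamma_t$. The $\gamma_t$ are distinct, so by recurrence the law of $\gamma_0$ has no atoms. Choose $c$ with
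$$0<P(X\in C,\ \gamma_0<c)<P(C)/N.$$
The set $A'=\{t\in A:\gamma_t<c\}$ is nonempty and has relative density less than $1/N$ in $A$, in both directions. Hence, arbitrarily far out on both sides, $A$ contains runs of $N$ consecutive elements outside $A'$.

Take two such runs enclosing an element of $A'$. The $\prec$-smallest element of $A$ between them has the required property. Elements with this property thus exist almost surely, and by the ergodic theorem they are unbounded in both directions. ∎

The second lemma is the efficiency estimate of Elias (1972), in a form valid for countable alphabets.

**Lemma 7.2.** *Let $Z_1,Z_2,\dots$ be iid with distribution $\nu$ on $\mathcal X$. There are numbers $g_N$, with $\liminf_N g_N\ge H(\nu)$, having the following property. If each type class of $\mathcal X^N$ is partitioned into cells whose sizes are distinct powers of two, and $D$ is the cell of $Z_1^N$, then $E\log|D|\ge Ng_N$.*

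**Proof.** Given its type class $\mathcal T_N$, the word $Z_1^N$ is uniform on that class. The cells of size at most $2^{-s}|\mathcal T_N|$ have total size less than $2^{1-s}|\mathcal T_N|$. Hence
$$E\log\frac{|\mathcal T_N|}{|D|}\le\int_0^\infty\min(1,2^{1-s})\,ds<3.$$
Put $g_N=(E\log|\mathcal T_N|-3)/N$.

Merging all letters $y\ge K$ into one letter does not increase the size of a type class. Let $\nu_K$ be the merged distribution. Stirling's formula, the strong law and Fatou's lemma give $\liminf_Ng_N\ge H(\nu_K)$. Finally, $H(\nu_K)$ increases to $H(\nu)$ as $K\to\infty$. ∎
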